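# Online Network Revenue Management with Many Small Inventories

Claude

*Autonomous unpublished manuscript*

We study a retailer who prices many products over a single season, with fixed inventory and a demand model whose parameters must be learned. Existing regret bounds for this problem rest on a fluid linear program, and they become vacuous when there are many resources with few units each. We determine the cost of learning at every inventory level, measured against the optimal policy that knows demand. With $M$ resources, $T$ periods and a demand model of fixed complexity, the optimal regret is $\Theta(\min\{M^{1/4}\sqrt T,\;T^{2/3}\})$. Sublinear regret is therefore attainable in every network, but limited inventory makes learning strictly harder than in a multi-armed bandit. The upper bound comes from a Thompson sampling algorithm that turns any policy for known demand into one for unknown demand. The matching lower bound uses only two-leg itineraries.

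*Key words:* revenue management, dynamic pricing, demand learning, Thompson sampling, small inventories, minimax regret

## 1. Introduction

A retailer begins a season with a fixed stock of resources, sells products made from them, and adjusts prices as it learns how demand responds. Ferreira, Simchi-Levi, and Wang (2018) call this the *online network revenue management* problem, and they identify two tradeoffs in it. One is the usual tradeoff between exploration and exploitation. The other is that experiments consume inventory, which cannot be recovered once the retailer knows how it should have been sold. Their algorithms combine Thompson sampling with a linear program (LP) and have Bayesian regret $O(\sqrt{KT\log K})$ for $K$ price vectors and $T$ periods. This is essentially the rate without inventory constraints, which suggests that the second tradeoff costs nothing.

That conclusion concerns a fixed network: the constant in the bound grows at least linearly in the number $M$ of resources. Many of the retailers who motivate the problem are in a different position. A flash-sale site carries thousands of items with a few units of each, and a rental platform has one unit of each listing-night. Total traffic is large, so a demand model shared across items can be learned well. However, no individual resource obeys a law of large numbers.

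The LP is then a poor description of what the retailer can earn. Suppose that $M\ge2$ products have $T/M$ units each and that every customer requests a uniformly random product at price 1. The LP value is $T$, while the best policy earns $T-\Theta(\sqrt{MT})$. When $M$ is proportional to $T$, no comparison with the LP can yield sublinear regret.

We ask what learning costs relative to the true optimal policy, whatever the network and inventory levels. The answer shows that the second tradeoff does have a price, which grows as the fourth root of the number of resources.

### 1.1. Literature Review

Most work on demand learning with inventory builds on the fluid relaxation of Gallego and van Ryzin (1997). Besbes and Zeevi (2012) explore first and then follow an estimated LP. For bandits with knapsacks, Badanidiyuru et al. (2018) obtain regret $\tilde O(\sqrt{K\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{K/B})$, where $B$ is the smallest inventory. Agrawal et al. (2016) treat contexts, with a bound that scales with $\mathrm{OPT}/B$. These bounds are vacuous for bounded $B$. Work on re-solving with unknown demand (Li et al. 2021, Ao et al. 2026, Xu 2026) also relies on the fluid problem, and the reduction of Faw et al. (2026) for allocation from samples requires large budgets.

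Small inventories have been handled in two ways. The first lets the season repeat, as in den Boer and Zwart (2015) and in episodic posterior sampling (Osband et al. 2013). We have only one season. The second gives up a constant fraction of revenue. Closest to our setting, Cheung et al. (2022) allow arbitrary inventories and adversarial arrivals, and guarantee a fraction of an LP bound minus a learning term. Our arrivals are stochastic, and our loss is purely additive. Keskin et al. (2021) and Bastani et al. (2022) study learning across many products without inventory constraints.

*Thompson sampling.* Our algorithm builds on Thompson (1933). The estimation step of its analysis uses the information-theoretic argument of Russo and Van Roy (2016), in the decoupled form of Zhang (2022) and Neu et al. (2022). Altering observations so that an algorithm sees the distribution it was designed for is an idea from robust mechanism design (Dütting and Kesselheim 2019, Brustle et al. 2020). We separate revenue from lost sales as Ferreira et al. (2018) do.

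### 1.2. Overview of Main Contribution

Let $\kappa$ measure the complexity of the demand model; for a finite parameter set $\Theta$ it is about $K\log|\Theta|$. Let $m$ be the effective number of resources, roughly $\min\{M,T/B\}$. For $\kappa\le T$, we show that the optimal regret has the following order, up to a factor $\sqrt{\log K}$.

| Size of the network | Optimal regret |
|---|---|
| $m\le\kappa$ | $\sqrt{\kappa T}$ |
| $\kappa\le m\le\kappa^{1/3}T^{2/3}$ | $(\kappa m)^{1/4}\sqrt T$ |
| $m\ge\kappa^{1/3}T^{2/3}$ | $\kappa^{1/3}T^{2/3}$ |

The first row is the classical rate. To our knowledge, both the upper and the lower bounds in the other two rows are new.

Section 2 presents the algorithm, TS-plan. In place of the LP subroutine it accepts any policy for known demand, including the optimal dynamic program. Section 3 gives its regret bound and the matching lower bound. It also shows that LP-based Thompson sampling, and the obvious way of combining Thompson sampling with dynamic programming, can have linear regret. Section 4 covers exponentially large price and assortment sets, and worst-case regret. Complete proofs of the theorems are in the E-companion.

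## 2. Thompson Sampling with Arbitrary Inventory

### 2.1. Model

Write $[x]=\{1,\dots,x\}$. There are $N$ products and $M$ resources. A unit of product $i$ uses $a_{ij}\in\mathbb Z_+$ units of resource $j$, whose initial inventory is an integer $I_j\ge1$. The admissible price vectors are $p_1,\dots,p_K\in\mathbb R_+^N$. A shut-off price, if there is one, is counted among them. Each period $t\in[T]$ proceeds as follows.

1. The retailer sees a context $\xi(t)$, drawn independently of everything else from a known distribution $\nu$ on a finite set $\mathcal X$. The context may identify the customer segment or the item being viewed.
2. The retailer chooses a *control* $u(t)=(k(t),\varphi)$. Here $k(t)$ indexes a price vector, and $\varphi$ maps each demand vector $D$ to the integer vector $0\le\varphi(D)\le D$ that will be served.
3. Demand $D(t)$ is drawn from a probability mass function $f_\theta(\cdot\mid\xi(t),k(t))$ on a finite set $\mathcal D\subset\mathbb Z_+^N$, and is observed.

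Under control $u=(k,\varphi)$ and demand $D$, the revenue and the consumption of resource $j$ are
$$r(u,D)=p_k\cdot\varphi(D),\qquad b_j(u,D)=\sum_i a_{ij}\varphi_i(D).$$
Total consumption of resource $j$ may not exceed $I_j$. The parameter $\theta\in\Theta$ is drawn from an arbitrary known prior. The history $\mathcal H_t$ lists the contexts, prices and demands of the first $t$ periods.

Let $p_{\max}=\max_{k,D}p_k\cdot D$, and let $L\ge1$ bound $\sum_{i,j}a_{ij}D_i$ on $\mathcal D$. With one request per period, $p_{\max}$ is the highest price and $L$ bounds the number of units in a product. Neither grows with the size of the network.

**Relationship to the model of Ferreira et al.** This is their contextual model with indivisible units, and $|\mathcal X|=1$ gives their base model. As there, unserved demand is observed. We also let the retailer turn demand away, for example by closing a product. If the benchmark policy never does so, our algorithm does so only at a stock-out, and our upper bound then holds under their fulfillment rule.

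### 2.2. Thompson Sampling with a Planning Subroutine

A *planner* is a measurable family $\pi=(\pi_\theta)_{\theta\in\Theta}$ of possibly randomized policies, where $\pi_\theta$ respects the inventory constraints almost surely when the parameter is $\theta$. We assume no optimality or continuity. A *$\theta$-season* is a run of $\pi_\theta$ for $T$ periods, from full inventory, with demand drawn from $f_\theta$.

The algorithm uses two operations.

- To *execute* $(k,\varphi)$, post $p_k$, observe $D$, and serve $\varphi(D)$ if the real inventory suffices. Otherwise the period is *blocked*, and any feasible part of $\varphi(D)$ is served.
- To *convert* $D$ from a distribution $f$ to a distribution $g$, keep $D$ with probability $\min\{1,g(D)/f(D)\}$. Otherwise replace it by a draw from the distribution proportional to $(g-f)^+$.

Conversion is the standard maximal coupling. If $D\sim f$, the output has law $g$, and it differs from $D$ with probability equal to the total variation distance $\mathrm{TV}(f,g)$.

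> **Algorithm 1. Thompson Sampling with a Planner (TS-plan)**
>
> Input: a planner $\pi$ and an integer $n\in[T]$.
>
> **Stage 1.** For $t=1,\dots,n$:
>
> 1. *Sample Demand:* Draw $\theta(t)$ from the posterior given $\mathcal H_{t-1}$.
> 2. *Sample a Date:* Draw $v$ uniformly from $[T]$ and simulate the first $v-1$ periods of a fresh $\theta(t)$-season. Give the planner the real context $\xi(t)$ as the context of period $v$, and let $u(t)$ be its control.
> 3. *Offer Price and Update:* Execute $u(t)$ and update the posterior.
>
> **Stage 2.** Draw $\tilde\theta$ from the posterior given $\mathcal H_n$. Independently, draw a uniform subset $J\subseteq[T]$ of size $n$. Start $\pi_{\tilde\theta}$ on a *virtual season* with full inventory. For $v=1,\dots,T$:
>
> 4. *Skip:* If $v\in J$, simulate virtual period $v$ under $\tilde\theta$. No real time passes.
> 5. *Offer Price and Update:* If $v\notin J$, let $t$ be the next real period. Give $\xi(t)$ to the planner, execute its control $u(t)$, and update the posterior.
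> 6. *Report Demand:* After step 5, draw $\theta(t)$ from the posterior given $\mathcal H_t$. Convert $D(t)$ from $f_{\theta(t)}$ to $f_{\tilde\theta}$, both taken at $(\xi(t),k(t))$. Give the result $\tilde D(t)$ to the planner as the demand of period $v$.

Step 2 makes the first $n$ periods a miniature of the entire season. A clearance price that the planner would use only at the end is tested at the start, in proportion to its eventual use. These experiments also earn their share of the planner's revenue and use their share of its inventory. Step 4 then removes a random sample of the same size from the virtual season. The real season thus resembles one run of the planner in which $n$ periods have been redrawn.

Step 6 keeps the planner on its own model. Because $\theta(t)$ is drawn *after* $D(t)$ is seen, $D(t)$ is distributed as if $\theta(t)$ had generated it. The reported demand therefore has exactly the law $f_{\tilde\theta}$. This is why the planner need not be robust to estimation error.

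## 3. Performance Analysis

### 3.1. Benchmark

Let $V^\pi(\theta)$ be the expected revenue of a $\theta$-season, and let $\mathrm{Rev}(T)$ be the revenue of the learning algorithm. Define
$$\mathrm{BayesRegret}^\pi(T)=\mathrm E[V^\pi(\theta)]-\mathrm E[\mathrm{Rev}(T)].$$
We drop the superscript when every $\pi_\theta$ is optimal. This is the Bayesian regret as Ferreira et al. define it, before they pass to the LP.

Let $\Gamma\ge1$ bound the mutual information between $\theta$ and $\mathcal H_T$ under every policy. For finite $\Theta$ one can take $\Gamma=\max\{1,\log|\Theta|\}$, and Section 4.1 treats a continuous family. With $B=\min_jI_j$, set
$$\kappa=K\Gamma,\qquad m=\min\{M,\;LT/B\},$$
$$\Phi(\kappa,m,T)=\min\Big\{\kappa^{1/4}\max\{\kappa,m\}^{1/4}\sqrt T,\;\;\kappa^{1/3}T^{2/3}\Big\}.$$
For $\kappa\le T$, this is the function tabulated in Section 1.2.

### 3.2. Upper and Lower Bounds

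**THEOREM 1.** *For every prior, every planner $\pi$ and every $n\in[T]$, TS-plan satisfies*
$$\mathrm{BayesRegret}^\pi(T)\le p_{\max}\Big[(1+L)\,T\sqrt{2\kappa/n}+L\min\{n,\,2\sqrt{mn}\}\Big].$$
*If $n$ minimizes the right-hand side, then $\mathrm{BayesRegret}^\pi(T)\le6Lp_{\max}\Phi(\kappa,m,T)$.*

**THEOREM 2.** *There is an absolute constant $c>0$ with the following property. For all integers $K\ge2$, $X\ge1$, $M\ge1$ and $T\ge KX$, there is an instance with*

- *$K$ price vectors, $X$ contexts and $|\Theta|=K^X$;*
- *at most $M$ resources, each with at least $2T/M$ units;*
- *at most one request per period, and $L=p_{\max}=2$,*

*on which every policy has $\mathrm{BayesRegret}(T)\ge c\,\Phi(KX,M,T)$.*

In Theorem 2 one can take $\kappa=O(KX\log K)$, so the two bounds agree within a factor $O(\sqrt{\log K})$. They do so whether instances are classified by the number of resources or by the smallest inventory. For fixed $K$ and $X$, the optimal regret is
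$$\Theta\big(\min\{M^{1/4}\sqrt T,\;T^{2/3}\}\big)$$
over networks with at most $M$ resources. It is
$$\Theta\big(\min\{T^{3/4}B^{-1/4},\;T^{2/3}\}\big)$$
over networks whose inventories are all at least $B$, for $1\le B\le T$.

The fourth root has the same origin in both proofs. After $n$ periods of learning, the remaining estimation error costs about $T\sqrt{\kappa/n}$. The experiments can be made to consume the right amount of each resource on average. Even so, they leave each of the $m$ inventories off target by about $\sqrt{n/m}$, at a total cost of $\sqrt{mn}$. Balancing the two costs gives $(\kappa m)^{1/4}\sqrt T$.

For the lower bound, we construct a network in which this imbalance cannot be repaired. Some prices attract single-leg passengers, who unbalance the two legs of a route. The resulting loss is concave in the number of periods for which those prices are used. Using them all season can be worthwhile, while trying them briefly is expensive.

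Simpler forms of Thompson sampling do not suffice. Let *TS-DP* draw a parameter from the posterior in every period and play the action that is optimal for it, given the actual inventory and remaining time. On a sold-out item it posts the shut-off price.

**PROPOSITION 1.** *There are instances with $|\Theta|=2$, three prices besides the shut-off price, and one unit of each product, on which TS-DP has Bayesian regret $\Omega(T)$. The same holds for the LP-based algorithm TS-contextual of Ferreira et al., with or without inventory updating.*

REMARK 1. For fixed $\kappa$ and $B=\sqrt T$, the fluid gap alone can be of order $T^{3/4}$, whereas the optimal regret is of order $T^{5/8}$. The improvement relies on products sharing a demand model, so that $\kappa$ is small. The bounds of Badanidiyuru et al. (2018) need no such structure. The rate $T^{2/3}$ is familiar from explore-first policies, and Theorem 2 shows that in large networks no policy improves on it.

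REMARK 2. Theorem 1 depends on the number of products and contexts only through $\Gamma$. Ferreira et al. ask for a contextual guarantee free of the factor $\sqrt{|\mathcal X|}$. Theorem 1 gives one, against the optimal policy.

REMARK 3. TS-plan needs posterior samples, the demand probabilities, and at most $n+1$ runs of the planner. The optimal planner is tractable when the dynamic program separates by product, but not in general. One can instead use an approximation such as that of Ma et al. (2020). Whatever that policy earns with known demand, TS-plan earns as well, up to the additive term in Theorem 1.

## 4. Extensions and Further Applications

### 4.1. Large Price and Assortment Sets

Suppose that $k$ specifies a price for each product together with an assortment, so that $K$ is exponential in $N$. Assume that $\Theta$ lies in the Euclidean ball of radius $R$ in $\mathbb R^l$ and that
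$$f_\theta(D\mid\xi,k)\;\propto\;f_0(D\mid\xi,k)\exp\big(\theta^\top z(D,\xi,k)\big),$$
where the distribution $f_0$ and the features $z$ are known and $\|z\|\le1$. This includes multinomial logit choice with utilities that are linear in features of the product, price and customer.

**THEOREM 3.** *In this model, Theorem 1 holds with*
$$\kappa=2e^{4R}\,l\,\big(1+l\log(1+2R\sqrt T)\big).$$

For fixed $R$, $L$ and $p_{\max}$, joint pricing and assortment optimization thus has regret $\tilde O((lT)^{2/3})$ against the optimal policy. This holds for any number of products, price vectors, contexts and resources, and for any inventories.

### 4.2. Worst-Case Regret

**COROLLARY 1.** *Let $\Theta$ be finite and $\kappa=K\max\{1,\log|\Theta|\}$, or let the model and $\kappa$ be as in Theorem 3. For every planner there is a policy with*
$$\sup_{\theta\in\Theta}\big(V^\pi(\theta)-\mathrm E[\mathrm{Rev}(T)\mid\theta]\big)\le6Lp_{\max}\Phi(\kappa,m,T).$$

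*Proof.* There are finitely many deterministic feasible policies, every randomized policy is a mixture of them, and regret is bounded. By the minimax theorem, the least worst-case regret equals the supremum, over finitely supported priors, of the least Bayesian regret. Theorems 1 and 3 bound the latter for every prior. ∎

Worst-case regret is at least Bayesian regret. The rates in Section 3.2 are therefore also the minimax rates.

## 5. Conclusion

A retailer who must learn a shared demand model can come within $o(T)$ of the optimal policy in a single season, however small its inventories. The worst-case cost of learning grows as the fourth root of the number of resources until it reaches $T^{2/3}$. Thompson sampling attains this rate if it samples a date in the season along with the demand parameter.

Several questions remain open. Our lower bound couples products through resources and price vectors, and $\sqrt T$ regret may be possible when products share neither. We have not shown that the dependence on $L$ is tight. We also assume that unserved requests are observed, and it would be useful to remove that assumption.

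## References

Agrawal, S., N. R. Devanur, L. Li. 2016. An efficient algorithm for contextual bandits with knapsacks, and an extension to concave objectives. *COLT*.

Ao, R., J. Jiang, D. Simchi-Levi. 2026. The value of information in resource-constrained pricing. arXiv:2603.24974.

Arlotto, A., I. Gurvich. 2019. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* **9**(3).

Auer, P., N. Cesa-Bianchi, Y. Freund, R. E. Schapire. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* **32**(1).

Badanidiyuru, A., R. Kleinberg, A. Slivkins. 2018. Bandits with knapsacks. *Journal of the ACM* **65**(3).

Bastani, H., D. Simchi-Levi, R. Zhu. 2022. Meta dynamic pricing: Transfer learning across experiments. *Management Science* **68**(3).

Besbes, O., A. Zeevi. 2012. Blind network revenue management. *Operations Research* **60**(6).

Brustle, J., Y. Cai, C. Daskalakis. 2020. Multi-item mechanisms without item-independence: Learnability via robustness. *ACM EC*.

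Cheung, W. C., W. Ma, D. Simchi-Levi, X. Wang. 2022. Inventory balancing with online learning. *Management Science* **68**(3).

den Boer, A. V., B. Zwart. 2015. Dynamic pricing and learning with finite inventories. *Operations Research* **63**(4).

Dütting, P., T. Kesselheim. 2019. Posted pricing and prophet inequalities with inaccurate priors. *ACM EC*.

Faw, M., S. Singla, Y. Wang. 2026. Online allocation using few samples. arXiv:2609.17343.

Ferreira, K. J., D. Simchi-Levi, H. Wang. 2018. Online network revenue management using Thompson sampling. *Operations Research* **66**(6).

Gallego, G., G. van Ryzin. 1997. A multiproduct dynamic pricing problem and its applications to network yield management. *Operations Research* **45**(1).

Kaas, R., J. M. Buhrman. 1980. Mean, median and mode in binomial distributions. *Statistica Neerlandica* **34**(1).

Keskin, N. B., D. Simchi-Levi, P. Talwai. 2021. Dynamic pricing and demand learning on a large network of products: A PAC-Bayesian approach. arXiv:2111.00790.

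Ledoux, M., M. Talagrand. 1991. *Probability in Banach Spaces*. Springer.

Li, X., C. Sun, Y. Ye. 2021. The symmetry between arms and knapsacks: A primal-dual approach for bandits with knapsacks. *ICML*.

Ma, Y., P. Rusmevichientong, M. Sumida, H. Topaloglu. 2020. An approximation algorithm for network revenue management under nonstationary arrivals. *Operations Research* **68**(3).

Neu, G., J. Olkhovskaya, M. Papini, L. Schwartz. 2022. Lifting the information ratio: An information-theoretic analysis of Thompson sampling for contextual bandits. *NeurIPS*.

Osband, I., D. Russo, B. Van Roy. 2013. (More) efficient reinforcement learning via posterior sampling. *NeurIPS*.

Russo, D., B. Van Roy. 2016. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research* **17**.

Thompson, W. R. 1933. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika* **25**.

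Xu, Z. 2026. Reoptimization algorithms for contextual bandits with knapsack constraints. arXiv:2608.11383.

Yang, Y., A. Barron. 1999. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* **27**(5).

Zhang, T. 2022. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science* **4**(2).

# E-companion: Theoretical Analysis

## EC.1. Proof for TS-plan (Theorem 1)

Let $\alpha=n/T$. A *snapshot* of a season is the triple (context, control, demand) in a uniformly random period. Demand distributions in period $t$ are always evaluated at $(\xi(t),k(t))$.

In the joint law of everything the algorithm observes or generates, $\theta$ enters only through the prior and the factors $f_\theta(D(t))$. Hence, given all of the algorithm's information, $\theta$ is distributed according to the posterior given the real history. In particular, every $\theta(t)$ and $\tilde\theta$ has the prior as its marginal law.

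**Virtual demands.** For $t\le n$, define $\tilde D(t)$ by converting $D(t)$ from $f_\theta$ to $f_{\theta(t)}$. These variables are used only in the analysis. Let $\mathcal F_t$ be generated by $\theta$ and all variables through period $t$. By construction:

**(V1)** For $t\le n$, given $\mathcal F_{t-1}$ and $\theta(t)$, the triple $(\xi(t),u(t),\tilde D(t))$ is a snapshot of a $\theta(t)$-season. Moreover, $\mathbb P(\tilde D(t)\ne D(t))=\mathrm E[\mathrm{TV}(f_\theta,f_{\theta(t)})]$.

For $t>n$, let $\mathcal G$ be the algorithm's information just before $D(t)$ is drawn. It includes $\tilde\theta$, $J$, $\xi(t)$ and $u(t)$. Given $(\mathcal G,D(t))$, the variables $\theta$ and $\theta(t)$ have the same law. So $(\mathcal G,\theta(t),D(t))$ and $(\mathcal G,\theta,D(t))$ have the same joint law. It follows that, given $(\mathcal G,\theta(t))$, we have $D(t)\sim f_{\theta(t)}$ and hence $\tilde D(t)\sim f_{\tilde\theta}$. Induction over the virtual periods gives:

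**(V2)** Given $(\mathcal H_n,\tilde\theta,J)$, the virtual season is a $\tilde\theta$-season. Consequently $J$ is independent of the triple formed by $\mathcal H_n$, $\tilde\theta$ and the virtual season. For $t>n$, $\mathbb P(\tilde D(t)\ne D(t))=\mathrm E[\mathrm{TV}(f_\theta,f_{\tilde\theta})]$.

Define the number of mismatches and the virtual overflow by
$$W=\sum_{t=1}^T\mathbf 1\{\tilde D(t)\ne D(t)\},\qquad O=\sum_j\Big(\sum_{t=1}^Tb_j(u(t),\tilde D(t))-I_j\Big)^+.$$

**Part I: Revenue Bound.** By (V1) and (V2),
$$\mathrm E\Big[\sum_{t=1}^Tr(u(t),\tilde D(t))\Big]=\alpha\,\mathrm E[V^\pi(\theta)]+(1-\alpha)\,\mathrm E[V^\pi(\theta)]=\mathrm E[V^\pi(\theta)].$$
Real revenue in period $t$ equals $r(u(t),\tilde D(t))$ unless the period is a mismatch or is blocked.

Let $C_j(t)=\sum_{s\le t}b_j(u(s),D(s))$, which is at least the real consumption through period $t$. If period $t$ is blocked, then some $j$ has $b_j(u(t),D(t))\ge1$ and $C_j(t)>I_j$. The integer $(C_j-I_j)^+$ then increases by at least one in that period. The number of blocked periods is therefore at most $\sum_j(C_j(T)-I_j)^+\le O+LW$. Hence
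$$\mathrm{BayesRegret}^\pi(T)\le p_{\max}\big((1+L)\,\mathrm E[W]+\mathrm E[O]\big).\tag{EC.1}$$

**Part II: Mismatch Bound.** Fix $s\le n$ and condition on $\mathcal H_{s-1}$. Let $Q_s$ be the posterior. Let $\mu_s$ be the law of the context and price index in a snapshot of a $\rho$-season with $\rho\sim Q_s$. Put $g_s=g(Q_s,\mu_s)$, as defined in Lemma EC.1.

The pair $(\xi(s),k(s))$ has law $\mu_s$ and is conditionally independent of $\theta$. Thus $\mathrm E[g_s]$ is the conditional mutual information between $\theta$ and $\mathcal H_s$ given $\mathcal H_{s-1}$. By the chain rule, $\sum_{s\le n}\mathrm E[g_s]\le\Gamma$.

Both $(\theta,\xi(s),k(s))$ and $(\theta(s),\xi(s),k(s))$ satisfy the hypotheses of Lemma EC.1 for $(Q_s,\mu_s)$. By (V1), the triangle inequality and Jensen's inequality,
$$\mathbb P(\tilde D(s)\ne D(s))\le\sqrt{2K\,\mathrm E[g_s]}.\tag{EC.2}$$

If $n<T$, let $t$ be uniform on $\{n+1,\dots,T\}$, independently of everything else. Still conditioning on $\mathcal H_{s-1}$, we have three facts.

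- Both $\theta$ and $\tilde\theta$ have law $Q_s$, the latter by the tower property.
- The context $\xi(t)$ is independent of $(\theta,\tilde\theta)$.
- The pair $(\xi(t),k(t))$ has law $\mu_s$. Indeed, $t$ corresponds to a uniform element of $[T]\setminus J$. By (V2), this element is uniform on $[T]$ and independent of $\mathcal H_n$, $\tilde\theta$ and the virtual season.

So Lemma EC.1 applies to $(\theta,\xi(t),k(t))$ and to $(\tilde\theta,\xi(t),k(t))$, even though $k(t)$ is correlated with both parameters. By (V2),
$$\mathbb P(\tilde D(t)\ne D(t))\le\sqrt{2K\,\mathrm E[g_s]}\qquad\text{for every }s\le n.\tag{EC.3}$$
Summing (EC.2) over $s$ and averaging (EC.3) over $s$ gives
$$\mathrm E[W]\le\frac Tn\sum_{s=1}^n\sqrt{2K\,\mathrm E[g_s]}\le T\sqrt{2\kappa/n}.\tag{EC.4}$$

**Part III: Inventory Bound.** Let $\beta_{jv}$ be the consumption of resource $j$ in period $v$ of the virtual season, so that $\sum_v\beta_{jv}\le I_j$ almost surely. Set
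$$\sigma_j^2=\frac1T\,\mathrm E\Big[\sum_v\beta_{jv}^2\Big],\qquad\eta_j=\frac1{I_j}\,\mathrm E\Big[\sum_v\beta_{jv}\Big].$$
Since $\sum_j\beta_{jv}\le L$ and $\eta_j\le1$, we have $\sum_j\sigma_j^2\le L^2$ and $\sum_j\eta_j\le m$. Let $U_j$ and $U_j'$ be the sums of $b_j(u(t),\tilde D(t))$ over $t\le n$ and over $t>n$, respectively.

*Stage 1.* By (V1), each term of $U_j$ has conditional mean at most $I_j/T$ given $\mathcal F_{t-1}$. Since $\theta(t)$ and $\tilde\theta$ have the same marginal law, each term has mean $\eta_jI_j/T$ and second moment $\sigma_j^2$. Let $Z_j$ be the sum of these terms minus their conditional means. Then $U_j-\alpha I_j\le Z_j$ and $\mathrm E[Z_j^2]\le n\sigma_j^2$. Markov's inequality gives $\mathbb P(U_j>\alpha I_j)\le\eta_j$. By Cauchy–Schwarz,
$$\mathrm E[(U_j-\alpha I_j)^+]\le\mathrm E\big[|Z_j|\,\mathbf 1\{U_j>\alpha I_j\}\big]\le\sigma_j\sqrt{n\eta_j}.$$

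*Stage 2.* If $n=T$, then $U_j'=0$. Otherwise $U_j'=\sum_{v\notin J}\beta_{jv}$, so
$$U_j'-(1-\alpha)I_j\le Z_j':=\sum_v\big(\alpha-\mathbf 1\{v\in J\}\big)\beta_{jv}.$$
The indicators have mean $\alpha$ and nonpositive covariances. By (V2) they are independent of the nonnegative variables $\beta_{jv}$. Hence $\mathrm E[(Z_j')^2]\le n\sigma_j^2$ and $\mathrm E[U_j']=(1-\alpha)\eta_jI_j$. The argument used for Stage 1 now gives $\mathrm E[(U_j'-(1-\alpha)I_j)^+]\le\sigma_j\sqrt{n\eta_j}$.

Adding the two stages and summing over $j$ yields $\mathrm E[O]\le2\sqrt n\sum_j\sigma_j\sqrt{\eta_j}\le2L\sqrt{mn}$. Also $U_j'\le I_j$, so $O\le\sum_jU_j\le Ln$. With (EC.1) and (EC.4), this proves the first bound.

**Choice of $n$.** If $\kappa>T$, then $\Phi\ge T$ and the second bound is trivial. Otherwise, the first bound is at most $Lp_{\max}\big[3T\sqrt{\kappa/n}+\min\{n,2\sqrt{mn}\}\big]$. In the three rows of the table in Section 1.2, take $n=\lceil x\rceil$ with
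$$x=T,\qquad x=T\sqrt{\kappa/m},\qquad x=\kappa^{1/3}T^{2/3},$$
respectively. In each case $1\le x\le T$, so $x\le n\le\min\{2x,T\}$. The bracket is then at most $5\Phi$, $6\Phi$ and $5\Phi$, respectively. ∎

## EC.2. Proof of the Lower Bound (Theorem 2)

**Construction.** The context is uniform over $X$ *markets*, which have separate products and resources. Put $T_0=\lfloor T/X\rfloor$, so that $T_0\ge K$ and $T_0\ge T/(2X)$. Integers $G\ge0$ and $n_0$, with $K/2\le n_0\le\lceil T_0/2\rceil$, will be chosen at the end. Let
$$\epsilon=\tfrac1{16}\sqrt{K/n_0}\le\tfrac3{32}.$$

Suppose first that $G\ge1$. Each market has $G$ *routes*. A route consists of two legs, each a resource with $B=\lceil T/(8GX)\rceil$ seats. It offers a *local* product on each leg and a *through* product that uses both. Each market also has $K$ *plain* products, which use no resources.

Number the price vectors and the plain products $0,\dots,K-1$. Plain product $k$ costs 1 under $p_k$ and 2 otherwise. Local products cost 2 under $p_0$ and 1 otherwise. Through products always cost 1. No customer buys at price 2.

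The parameter has independent coordinates $\theta_\xi$, one per market. Each equals $0$ with probability $1/2$ and is otherwise uniform on $[K-1]$. A customer of market $\xi$ who is offered $p_k$ makes at most one request, within that market:

- a uniformly random through product, with probability $1/4$;
- if $k\ge1$, a uniformly random local product, with probability $1/16$;
- plain product $k$, with probability $w_k$.

With $\psi$ as in Lemma EC.2 and $\delta=\psi(T_0)/T_0\in[0,1/32]$, we set
$$w_0=\tfrac14+\tfrac1{32}-\delta+\epsilon,\qquad w_k=\tfrac14+2\epsilon\,\mathbf 1\{\theta_\xi=k\}\quad(k\ge1).$$
The function $h(x)=\psi(x)-\delta x$ is concave and vanishes at $0$ and $T_0$, so it is nonnegative on $[0,T_0]$.

If $G=0$, there are only plain products. We then set $w_0=\frac14+\epsilon$ and $h\equiv0$, and keep $w_k$ for $k\ge1$.

**Part I: Revenue in One Market.** Fix $\theta$, a market $\xi$ and a policy. Let $T_\xi$ be the number of customers in this market, and let $\tau$ count those who are offered a price vector other than $p_0$. Let $\tau^*\le\tau$ count those offered $p_{\theta_\xi}$ if $\theta_\xi\ge1$, and put $\tau^*=0$ otherwise. Write $\bar\tau=\min\{\tau,T_0\}$. Since $T_\xi$ is binomial with mean $T/X$,
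$$\mathrm E|T_\xi-T_0|\le\sqrt{T/X}+1\le3\sqrt{T_0}.$$

Assume $G\ge1$, and let $N_{g1},N_{g2}$ count the local requests on route $g$. If that route sells $z$ through tickets and $s_1,s_2$ local tickets, then $z+\max\{s_1,s_2\}\le B$. Its revenue is thus at most $B+\min\{N_{g1},N_{g2}\}$. The revenue in the market is therefore at most
$$\hat R=\sum_{g=1}^G\big(B+\min\{N_{g1},N_{g2}\}\big)+\#\{\text{plain requests}\}.$$

Let $S_i\in\mathbb Z^G$ be the vector of differences $N_{g1}-N_{g2}$ after the first $i$ offers other than $p_0$. The law of the local request is the same for all such offers, so these requests can be drawn in advance. Then $S$ is the walk of Lemma EC.2. Using $\min\{a,b\}=(a+b-|a-b|)/2$, and writing $R_0=GB+w_0T/X$, we obtain
$$\mathrm E[\hat R]=R_0+\mathrm E\big[2\epsilon\tau^*-\epsilon\tau+\delta\tau-\tfrac12\|S_\tau\|_1\big].\tag{EC.5}$$
The quantity $\delta i-\frac12\|S_i\|_1$ changes by at most 1 per step, and $\tau-\bar\tau\le|T_\xi-T_0|$. By Lemma EC.2(b),
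$$\mathrm E[\hat R]\le R_0+\mathrm E\big[2\epsilon\tau^*-\epsilon\tau-h(\bar\tau)\big]+5\sqrt{T_0}.\tag{EC.6}$$

Consider now a *reference policy* that knows $\theta$. It always offers $p_{\theta_\xi}$ in market $\xi$, accepts all plain requests, and runs each route as in Lemma EC.3 with $q=1/(4GX)$. Its expected revenue in the market is at least its own $\mathrm E[\hat R]$ minus $5G$.

If $\theta_\xi=0$, this policy has $\tau=0$ and $\mathrm E[\hat R]=R_0$. If $\theta_\xi\ge1$, it has $\tau=\tau^*=T_\xi$, and Lemma EC.2(b) gives
$$\tfrac12\mathrm E\|S_{T_\xi}\|_1\le\psi(T_0)+5\sqrt{T_0}\le\delta\,\mathrm E[T_\xi]+5\sqrt{T_0}.$$
By (EC.5), it then has $\mathrm E[\hat R]\ge R_0+\epsilon\,\mathrm E[T_\xi]-5\sqrt{T_0}$.

Let $\mathrm{Loss}_\xi(\theta)$ be the expected revenue of the reference policy in market $\xi$ minus that of the given policy. Regret is at least $\sum_\xi\mathrm{Loss}_\xi(\theta)$. With $\Lambda=10\sqrt{T_0}+5G$, inequality (EC.6) yields
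$$\mathrm{Loss}_\xi(\theta)\ge\begin{cases}\mathrm E[h(\bar\tau)+\epsilon\bar\tau]-\Lambda,&\theta_\xi=0,\\[2pt]\epsilon\,\mathrm E[T_\xi-\tau]-\Lambda,&\theta_\xi\ge1.\end{cases}\tag{EC.7}$$
When $G=0$, (EC.7) holds with $\Lambda=0$, directly from the values of $w_k$.

**Part II: Testing Bound.** This step follows Auer et al. (2002). Fix a policy that does not know $\theta$. Condition on the context sequence and on the parameters of the other markets. Stop the history at the $n_0$-th offer other than $p_0$ in market $\xi$, or at $T$ if there is none. Let $\mathbb P_k$ be the law of the stopped history when $\theta_\xi=k$. This history determines the event $\mathcal E=\{\tau\ge n_0\}$.

The models $\theta_\xi=0$ and $\theta_\xi=k$ differ only when $p_k$ is offered in market $\xi$. They then differ by $2\epsilon$ on two outcomes, the plain request and no request. Each of these has probability at least $1/4$ in both models. Bounding Kullback–Leibler (KL) divergence by chi-square divergence, each such offer contributes at most $32\epsilon^2$.

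The chain rule gives $\sum_{k\ge1}\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le32\epsilon^2n_0=K/8$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_0,\mathbb P_k)$ over $k\ge1$ is at most $\sqrt{K/(16(K-1))}\le1/2$. Hence
$$\mathbb P_0(\mathcal E)+\frac1{K-1}\sum_{k=1}^{K-1}\mathbb P_k(\mathcal E^c)\ge\frac12.$$

A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman 1980). So $\mathbb P(T_\xi\ge T_0)\ge1/2$. On the event $T_\xi\ge T_0$:

- If $\mathcal E$ occurs, then $\bar\tau\in[n_0,T_0]$, and concavity gives $h(\bar\tau)+\epsilon\bar\tau\ge\min\{h(n_0)+\epsilon n_0,\;\epsilon T_0\}$.
- If $\mathcal E$ fails, then $T_\xi-\tau\ge T_0/2$.

Both integrands in (EC.7) are nonnegative. Averaging over the prior gives
$$\mathrm E[\mathrm{Loss}_\xi(\theta)]\ge\tfrac18\min\{h(n_0)+\epsilon n_0,\;\epsilon T_0/2\}-\Lambda.\tag{EC.8}$$

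**Part III: Choice of Parameters.** First take $G=0$ and $n_0=\lceil T_0/2\rceil$. Summing (EC.8) over the markets gives
$$\mathrm{BayesRegret}(T)\ge X\sqrt{KT_0}/256\ge\sqrt{KXT}/400.\tag{EC.9}$$

Next let $C$ be a large absolute constant, and suppose that
$$CK\le G\le K^{1/3}T_0^{2/3}/C.\tag{EC.10}$$
Put $x=T_0\sqrt{K/G}$, $n_0=\lceil x\rceil$ and $A=(KG)^{1/4}\sqrt{T_0}$. By (EC.10), $C^{3/2}G\le x\le T_0/\sqrt C$. For large $C$ we thus have $K\le16G\le n_0\le2x\le T_0/16$. By Lemma EC.2(a),
$$h(n_0)\ge\frac{\sqrt{Gn_0}}{16}-\frac{n_0}{T_0}\cdot\frac{\sqrt{GT_0}}8\ge\frac{\sqrt{Gn_0}}{32}\ge\frac A{32}.$$
Also $\epsilon T_0/2\ge\frac{T_0}{32}\sqrt{K/(2x)}\ge A/50$.

Condition (EC.10) further gives $\sqrt{T_0}\le C^{-1/4}A$ and $G\le C^{-3/4}A$. So $\Lambda\le A/800$ for large $C$, and (EC.8) yields
$$\mathrm{BayesRegret}(T)\ge\frac{XA}{800}\ge\frac{(KX\cdot GX)^{1/4}\sqrt T}{1200}.\tag{EC.11}$$

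Finally, let $M'=\min\{M,(KX)^{1/3}T^{2/3}\}$, so that
$$\Phi(KX,M,T)=(KX)^{1/4}\max\{KX,M'\}^{1/4}\sqrt T.$$
If $M'\le4C^2KX$, then (EC.9) proves the theorem. Otherwise take $G=\lfloor M'/(2CX)\rfloor\ge M'/(4CX)$. This choice satisfies (EC.10), and (EC.11) gives the required bound. The instance has $2GX\le M$ resources, each with $B\ge CT/(4M)\ge2T/M$ units. ∎

## EC.3. Proof of Proposition 1

There are $N$ products, each with one unit of its own resource, and $T=4N$. The context is a uniformly random product, which is the only one the customer considers. At prices 4 and 3, the purchase probabilities are $1/8$ and $1/4$. At price 2, the probability is $1/4$ if $\theta=0$ and $1$ if $\theta=1$. Denote these probabilities by $d_\theta(p)$. The prior is uniform.

The dynamic program separates by product. An unsold unit with $i$ periods left has value $v_\theta(i)$, where $v_\theta(0)=0$ and
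$$v_\theta(i+1)=v_\theta(i)+F_\theta(v_\theta(i))/N,\qquad F_\theta(v)=\max_p\,d_\theta(p)(p-v)^+.$$
This is the Euler scheme for $y'=F_\theta(y)$ with $y(0)=0$, and $F_\theta$ is Lipschitz. So $v_\theta(i)=y_\theta(i/N)+O(1/N)$ uniformly in $i\le T$. For $v<4$, price 4 is strictly better than price 3 exactly when $v>2$.

For $\theta=0$, we have $y_0(s)=3(1-e^{-s/4})<1.9$ on $[0,4]$. For $\theta=1$, price 2 is best until $y_1$ reaches $5/3$ at $s=\log6$. Price 3 is then best until $y_1$ reaches 2 at $s_*=\log6+4\log(4/3)\in(2.9,3)$. Afterwards $y_1(s)=4-2e^{-(s-s_*)/8}$, which lies in $(2.1,2.3)$ for $s\in[3.5,4]$.

Let $N$ be large and even, and consider the first $N/2$ periods. For an unsold product, the optimal price is 3 if $\theta=0$ and 4 if $\theta=1$. When $\theta=1$, any price other than 4 loses at least $(2.1-2)/8=1/80$ in the Bellman equation.

TS-DP never posts price 2 in these periods. Its posterior therefore stays uniform, and on an unsold product it posts price 3 with probability $1/2$.

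The LP also separates by product. For an unsold product it caps the purchase probability per visit at $N/T=1/4$, or at $N/(T-t+1)\ge1/4$ with updating. When $\theta=1$, the pairs (purchase probability, revenue) are $(0,0)$, $(\frac18,\frac12)$, $(\frac14,\frac34)$ and $(1,2)$, with successive slopes $4>2>5/3$. When $\theta=0$, price 3 is feasible and has the highest revenue. In both cases, no optimal LP solution uses price 4.

In each of these periods, the viewed product is unsold with probability at least $1/2$. Regret is the expected sum of the Bellman losses. Given $\theta=1$, it is therefore at least $\frac N2\cdot\frac12\cdot\frac12\cdot\frac1{80}$ for each algorithm. Given $\theta=0$, it is nonnegative. ∎

## EC.4. Proof for Large Price Sets (Theorem 3)

The proof of Theorem 1 uses $K$ only through Lemma EC.1, and it uses $\bar f$ from that lemma's conclusion only as the midpoint of a triangle inequality. It suffices to prove that conclusion with $K$ replaced by $2e^{4R}l$ and $\bar f$ replaced by $f_{\bar\theta}$, where $\bar\theta$ is the mean of $Q$. The definition of $g$ is unchanged. We then bound $\Gamma$.

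Let $\Sigma=\Sigma(\xi,k)$ be the covariance of $z$ under $f_0$, and write $\|x\|_\Sigma^2=x^\top\Sigma x$. For all $\rho$ in the ball, $e^{-2R}f_0\le f_\rho\le e^{2R}f_0$. KL divergence is the Bregman divergence of the log-normalizer, whose Hessian is the covariance of $z$. Hence
$$\mathrm{KL}(f_\rho\|f_{\rho'})\le\tfrac12\min\big\{e^{2R}\|\rho-\rho'\|_\Sigma^2,\;\|\rho-\rho'\|^2\big\}.\tag{EC.12}$$

Let $\mathrm H^2(f,f')=\sum_D(\sqrt{f(D)}-\sqrt{f'(D)})^2$, which is at most $\mathrm{KL}(f\|f')$. We have $(\sqrt a-\sqrt b)^2\ge\frac14\min\{a,b\}\log^2(a/b)$. Moreover, $\log(f_\rho/f_{\rho'})$ equals $(\rho-\rho')^\top z$ plus a constant. Therefore
$$\mathrm H^2(f_\rho,f_{\rho'})\ge\tfrac14e^{-2R}\|\rho-\rho'\|_\Sigma^2.$$
For independent $\rho,\rho'\sim Q$ we have $\mathrm E[\mathrm H^2(f_\rho,f_{\rho'})]\le2\,\mathrm E[\mathrm H^2(f_\rho,\bar f)]$, because the mean minimizes expected squared distance. Let $\bar\Sigma$ be the mean of $\Sigma$ under $\mu$. Averaging over $(\xi,k)\sim\mu$ gives
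$$\mathrm E\|\rho-\bar\theta\|_{\bar\Sigma}^2\le4e^{2R}g(Q,\mu).$$

Now let $(\rho,\xi,k)$ be as in Lemma EC.1. Almost surely, the range of $\Sigma$ lies in that of $\bar\Sigma$. So $\|x\|_\Sigma^2\le\|x\|_{\bar\Sigma}^2\operatorname{tr}(\bar\Sigma^+\Sigma)$, where $\bar\Sigma^+$ is the pseudoinverse. The trace has mean at most $l$. By Pinsker's inequality, (EC.12) and Cauchy–Schwarz,
$$\mathrm E[\mathrm{TV}(f_\rho,f_{\bar\theta})]\le\tfrac12e^R\,\mathrm E\|\rho-\bar\theta\|_\Sigma\le\tfrac12e^R\sqrt{4e^{2R}\,l\,g(Q,\mu)}=\sqrt{e^{4R}\,l\,g(Q,\mu)}.$$
This is the required replacement for Lemma EC.1.

To bound $\Gamma$ we use the covering argument of Yang and Barron (1999). Take a $T^{-1/2}$-net of the ball with at most $(1+2R\sqrt T)^l$ points. Fix a policy, let $P_\theta$ be the law of $\mathcal H_T$ under $\theta$, and let $\bar P$ be the uniform mixture of these laws over the net. The mutual information is at most $\mathrm E[\mathrm{KL}(P_\theta\|\bar P)]$. Comparing with the nearest net point and using (EC.12) bounds this by $l\log(1+2R\sqrt T)+\frac12$. ∎

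## EC.5. Lemmas

The first lemma is the decoupling inequality of Russo and Van Roy (2016) and Zhang (2022), in the form that we need.

**LEMMA EC.1.** *Let $Q$ be a distribution on $\Theta$, and let $\mu$ be a distribution on $\mathcal X\times[K]$ with first marginal $\nu$. Put $\bar f=\int f_\rho\,Q(d\rho)$ and*
$$g(Q,\mu)=\sum_{\xi,k}\mu(\xi,k)\int\mathrm{KL}\big(f_\rho(\cdot\mid\xi,k)\,\big\|\,\bar f(\cdot\mid\xi,k)\big)\,Q(d\rho).$$
*Let $(\rho,\xi,k)$ be any random triple such that $\rho\sim Q$, $(\xi,k)\sim\mu$, and $\rho$ is independent of $\xi$. Then*
$$\mathrm E\big[\mathrm{TV}\big(f_\rho(\cdot\mid\xi,k),\bar f(\cdot\mid\xi,k)\big)\big]\le\sqrt{Kg(Q,\mu)/2}.$$

*Proof.* Write $e(\rho,\xi,k)$ for the total variation distance. For each fixed $(\xi',k')$, Cauchy–Schwarz and the independence of $\rho$ and $\xi$ give
$$\mathrm E\big[\mathbf 1\{\xi=\xi',k=k'\}\,e(\rho,\xi',k')\big]\le\sqrt{\nu(\xi')}\,\Big(\mu(\xi',k')\int e(\rho,\xi',k')^2\,Q(d\rho)\Big)^{1/2}.$$
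Sum over $(\xi',k')$ and apply Cauchy–Schwarz again, using $\sum_{\xi',k'}\nu(\xi')=K$. Pinsker's inequality, $e^2\le\mathrm{KL}/2$, completes the proof. ∎

**LEMMA EC.2.** *Let $S$ be a random walk on $\mathbb Z^G$ started at $0$. Each step is a uniformly random signed coordinate vector with probability $1/16$, and is zero otherwise. Let $\mathcal N$ be an independent unit-rate Poisson process. Put $Y(x)=S_{\mathcal N(x)}$ and $\psi(x)=\frac12\mathrm E\|Y(x)\|_1$.*

*(a) The function $\psi$ is concave, $\psi(x)\le\min\{x/32,\sqrt{Gx}/8\}$ for all $x\ge0$, and $\psi(x)\ge\sqrt{Gx}/16$ for $x\ge16G$.*

*(b) $\mathrm E\big[\max_{0\le i\le T_0}\big|\frac12\|S_i\|_1-\psi(i)\big|\big]\le2\sqrt{T_0}$.*

*Proof.* (a) The coordinates $Y_g$ are independent symmetric walks with jump rate $\lambda=1/(16G)$. We have
$$\frac d{dx}\mathrm E|Y_g(x)|=\lambda\,\mathbb P(Y_g(x)=0)=\frac\lambda\pi\int_0^\pi e^{-\lambda x(1-\cos\omega)}\,d\omega.$$
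This is decreasing in $x$ and at most $\lambda$, which gives concavity and $\psi(x)\le x/32$. With $y=\lambda x$, the second and fourth moments of $Y_g(x)$ are $y$ and $3y^2+y$. By Hölder's inequality,
$$\frac{y^{3/2}}{\sqrt{3y^2+y}}\le\mathrm E|Y_g(x)|\le\sqrt y.$$
The left side is at least $\sqrt y/2$ for $y\ge1$. Multiplying by $G/2$ gives the remaining bounds.

(b) We have $\|S_i-Y(i)\|_1\le|\mathcal N(i)-i|$. By Doob's $L^2$ inequality, the maximum of the right side over $i\le T_0$ has mean at most $2\sqrt{T_0}$.

Let $\varepsilon_g$ be independent uniform signs. The contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) states, for the absolute value function and any bounded $\mathcal Y\subset\mathbb R^G$, that
$$\mathrm E\sup_{y\in\mathcal Y}\Big|\sum_g\varepsilon_g|y_g|\Big|\le2\,\mathrm E\sup_{y\in\mathcal Y}\Big|\sum_g\varepsilon_gy_g\Big|.$$
Symmetrizing over the independent coordinates and then applying this inequality gives
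$$\mathrm E\max_{i\le T_0}\big|\|Y(i)\|_1-2\psi(i)\big|\le4\,\mathrm E\max_{i\le T_0}\Big|\sum_g\varepsilon_gY_g(i)\Big|\le8\sqrt{T_0/16}=2\sqrt{T_0}.$$
The last inequality is Doob's: given the signs, the sum is a martingale with variance $T_0/16$ at time $T_0$. Add the two estimates and divide by two. ∎

The last lemma uses a threshold rule in the spirit of Arlotto and Gurvich (2019).

**LEMMA EC.3.** *A route has $B=\lceil qT/2\rceil$ seats on each leg, where $0<q\le1/4$. Independently in each period it receives at most one request: a through request with probability $q$, or a local request with probability at most $q/4$. All fares equal 1. If $N_1,N_2$ count the local requests on the two legs, then some policy has expected revenue at least $B+\mathrm E[\min\{N_1,N_2\}]-5$.*

*Proof.* Let $z_t$ count the through sales, and $N_j(t)$ the local requests on leg $j$, up to period $t$. Put
$$x_t=B-z_t-\max\{N_1(t),N_2(t)\}-q(T-t)/2.$$
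Accept a local request whenever a seat is free. Accept a through request in period $t$ exactly when $x_{t-1}>0$; in that case both legs have a free seat.

Leg $j$ loses $(z_T+N_j-B)^+\le(-x_T)^+$ local requests. Revenue is therefore at least
$$z_T+N_1+N_2-2(-x_T)^+=B+\min\{N_1,N_2\}-|x_T|.$$

It remains to bound $\mathrm E|x_T|$. We have $x_0\in[0,1)$ and $x_t=x_{t-1}+q/2-\zeta_t$, where $\zeta_t\in\{0,1\}$. Given the past, the mean of $\zeta_t$ lies in $[q,5q/4]$ if $x_{t-1}>0$, and in $[0,q/4]$ otherwise. For $\gamma=\pm1$, consider the conditional mean of $e^{\gamma(x_t-x_{t-1})}$.

- If $\gamma=1$ and $x_{t-1}>0$, it is at most $\exp(q/2-q(1-1/e))\le e^{-q/16}$.
- If $\gamma=-1$ and $x_{t-1}\le0$, it is at most $\exp(-q/2+q(e-1)/4)\le e^{-q/16}$.
- In the other two cases, it is at most $1+2.2q\le e^{-q/16}+3q$, and $e^{\gamma x_{t-1}}\le1$.

Thus $\mathrm E[e^{\gamma x_t}]\le e^{-q/16}\,\mathrm E[e^{\gamma x_{t-1}}]+3q$. Since $50(1-e^{-q/16})\ge3q$, induction gives $\mathrm E[e^{\gamma x_t}]\le50$ for all $t$. By Jensen's inequality, $\mathrm E|x_T|\le\log100<5$. ∎
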